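\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gm}{G^{\otimes m}}
\newcommand{\muo}{\overline{\mu}}
\newcommand{\alo}{\overline{\alpha}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of Finite-Length Scaling for\\ Polar Secrecy Codes over Degraded\\ Symmetric Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
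A polar secrecy code protects Alice's message to Bob by sending random bits on the bit-channels that an eavesdropper Eve could decode. For binary-input memoryless symmetric channels, with Eve's channel degraded with respect to Bob's, Mahdavifar and Abbasi showed that these codes inherit the finite-length scaling of ordinary polar codes. At a fixed probability of error, a scaling bound for Bob's channel controls the gap to the secrecy capacity, and a scaling bound for Eve's channel controls the normalized leakage. We give a short proof of this theorem, with the same exponents and leading constants, for every distribution of the message. The claims on rate, security and reliability all come from one identity for the likelihood ratios of the successive cancellation decoder. Apart from the scaling bounds in terms of which the theorem is stated, the proof quotes no result on polar codes.
\end{abstract}

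\section{Introduction}
\label{sec:intro}

In the wiretap model of Wyner \cite{Wyner}, Alice encodes a $k$-bit message $\bU$ into $n$ channel inputs. Bob receives them through a main channel $W^*$ and has to recover $\bU$. Eve receives them through a wiretap channel $W$, and her output $\bZ$ should reveal little about $\bU$. The quantity $I(\bU;\bZ)$ is called the mutual information security (MIS) leakage, and \emph{weak secrecy} asks that $I(\bU;\bZ)/k$ tend to zero. Throughout this paper, both channels are binary-input memoryless symmetric (BMS) and $W$ is degraded with respect to $W^*$. The best rate of reliable and secure communication, the \emph{secrecy capacity}, is then the difference of capacities $C_s=C(W^*)-C(W)$ \cite{Wyner,Leung}.

Mahdavifar and Vardy \cite{MV} reached this rate with Ar{\i}kan's polar codes \cite{Arikan}; see also \cite{Andersson,Hof,Koyluoglu}. Mahdavifar and Abbasi \cite[Theorem 5]{MA} then bounded the speed of convergence. Suppose that, at a fixed probability of error, ordinary polar codes come within $O(n^{-1/\muo^*})$ of the capacity of $W^*$ and within $O(n^{-1/\muo})$ of the capacity of $W$. Their theorem says that the polar secrecy code comes within $O(n^{-1/\muo^*})$ of $C_s$ and has normalized leakage $O(n^{-1/\muo})$, with explicit leading constants.

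The proof in \cite{MA} rests on a bound from \cite[Lemma 15]{MV}: the leakage is at most the total capacity of those bit-channels of Eve that carry no random bit. That bound has to overcome an obstacle. Bit-channels are defined for uniform inputs, whereas the encoder uses frozen zeros and a message of unknown distribution. In \cite{MV} one therefore builds an auxiliary channel from the message and frozen positions to Eve, proves that it is symmetric \cite[Proposition 13]{MV}, and concludes that a uniform input achieves its capacity. To this, \cite{MA} adds the conservation of capacity under polarization, an inequality between capacity and the Bhattacharyya parameter, and, separately, Ar{\i}kan's bound on the probability of error. Later finite-length analyses \cite{Luzzi,Mandalapu} rely on the same auxiliary channel or the same leakage bound.

An older argument, due to Wyner and applied to polar codes in \cite{MV,Andersson}, estimates instead Eve's uncertainty about the $r$ random bits once she is told the message. It does so by Fano's inequality for the whole block. At a fixed probability of error $P_e$ this costs $rP_e$ bits, which is linear in $n$ and too much for the theorem.

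In this paper, we show that Wyner's argument does prove the theorem if the uncertainty is estimated one bit at a time from the likelihood ratios $L_i$ of the decoder. For every input distribution, the mean of $\sqrt{L_i}$ is the Bhattacharyya parameter of the $i$-th bit-channel. Reliability and security then follow from the two inequalities
\begin{equation}
\label{eq:scalar}
\mathbf{1}\{L\geq 1\}\leq\sqrt{L},\qquad \ln(1+L)\leq\sqrt{L},
\end{equation}
valid for $L\geq0$, and the bound on the rate follows because leakage is non-negative. Thus the identity that proves reliability also proves the rest. No auxiliary channel is built, no input distribution is optimized, and the capacities of the bit-channels do not appear in the proof.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:leak} proves the identity and the leakage bound, and Section~\ref{sec:scaling} deduces the theorem. Section~\ref{sec:num}, which the proof does not use, discusses numerical values for the exponents.

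\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation Convention}

The block length is $n=2^m$, and $[n]=\{1,\dots,n\}$. For a vector $\bv$ we write $\bv^i=(v_1,\dots,v_i)$, and $\bv_{\cA}$ for its restriction to $\cA\subseteq[n]$. Binary vectors are added modulo $2$, and $\log$ has base $2$. We set $G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$.

A binary-input channel $W$ is \emph{symmetric} if its output alphabet has an involution $\pi$ with $W(\pi(z)|1)=W(z|0)$. It is \emph{degraded} with respect to $W^*$ if $W(z|x)=\sum_y D(z|y)W^*(y|x)$ for some channel $D$. Its Bhattacharyya parameter is
\[
Z(W)=\sum_z\sqrt{W(z|0)W(z|1)}.
\]
We use the notation of discrete outputs.\footnote{For general outputs, take densities with respect to the output law under a uniform input, which is $\pi$-invariant, and read sums as integrals. The Cauchy--Schwarz step leading to \eqref{eq:degraded} is then applied to conditional expectations given Eve's output. Nothing else changes.}

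\subsection{Polar Codes}

For $\bv\in\{0,1\}^n$, let $p(\bz|\bv)$ be the probability of the output $\bz$ when $\bv\Gm$ is sent through $n$ independent copies of $W$. The $i$-th \emph{bit-channel} \cite{Arikan} is
\begin{equation}
\label{eq:bit}
W_i(\bz,\bv^{i-1}|v_i)=2^{1-n}\sum_{\bw:\,\bw^i=\bv^i}p(\bz|\bw).
\end{equation}
This is the channel from $V_i$ to $(\bZ,\bV^{i-1})$ when $\bV$ is uniform. The \emph{good} indices at threshold $\epsilon$ form the set
\[
\cG_n(W,\epsilon)=\{i\in[n]:Z(W_i)<\epsilon\}.
\]
The successive cancellation (SC) decoder for $W$ treats the indices in increasing order. At a frozen index it sets $\hat v_i=0$. At any other index it takes for $\hat v_i$ a bit $b$ maximizing $W_i(\bz,\hat{\bv}^{i-1}|b)$, with ties broken arbitrarily. A star marks the corresponding objects for $W^*$.

\subsection{Polar Secrecy Codes}

The following scheme is that of \cite{MV,MA}.

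\begin{definition}
\label{def:code}
Let $\cA,\cR,\cB$ partition $[n]$, with $|\cA|=k$ and $|\cR|=r$. The polar secrecy code associated with $(\cA,\cR)$ transmits $\bV\Gm$, where $\bV_{\cA}=\bU$ is the message, $\bV_{\cB}=\mathbf 0$ is frozen, and $\bV_{\cR}$ is uniform and independent of $\bU$. Its secrecy rate is $R_s=k/n$.
\end{definition}

Bob runs the SC decoder for $W^*$ with frozen set $\cB$ and keeps the bits indexed by $\cA$. The distribution of $\bU$ is arbitrary.

\section{A Bound on the MIS Leakage\\ of Polar Secrecy Codes}
\label{sec:leak}

We begin with the likelihood ratio of the wrong value of bit $i$ to the right one, when the earlier bits are known:
\[
L_i(\bv,\bz)=\frac{W_i(\bz,\bv^{i-1}|v_i+1)}{W_i(\bz,\bv^{i-1}|v_i)}.
\]
We write $L_i$ for $L_i(\bV,\bZ)$. Its denominator is at least $2^{1-n}p(\bZ|\bV)$, hence positive almost surely. The next lemma is implicit in Ar{\i}kan's analysis of the probability of error \cite[Sections V and VI]{Arikan}.

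\begin{lemma}
\label{lem:id}
Let $\bV$ have any distribution on $\{0,1\}^n$, and let $\bZ$ be the output when $\bV\Gm$ is sent over a BMS channel $W$. Then $\E\sqrt{L_i}=Z(W_i)$ for every $i\in[n]$.
\end{lemma}

\begin{IEEEproof}
Fix $\bv$, and let $\sigma$ apply $\pi$ to the coordinates at which $\bv\Gm$ equals $1$. By symmetry and linearity,
\[
p(\sigma\bz|\bw+\bv)=p(\bz|\bw)\quad\text{for all }\bw,\bz.
\]
In particular $p(\sigma\bz|\bv)=p(\bz|\mathbf 0)$, and \eqref{eq:bit} gives $L_i(\bv,\sigma\bz)=L_i(\mathbf 0,\bz)$. So the law of $L_i$ given $\bV=\bv$ does not depend on $\bv$, and we may take $\bV$ uniform. Then, with $s$ ranging over the outputs of $W_i$ and $b$ over $\{0,1\}$,
\[
\E\sqrt{L_i}=\sum_{s,b}\tfrac12\sqrt{W_i(s|b)\,W_i(s|b+1)},
\]
which is $Z(W_i)$.
\end{IEEEproof}

Since the lemma holds for every input distribution, it applies directly to the vector $\bV$ formed by the encoder.

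\begin{proposition}
\label{prop:leak}
For any polar secrecy code, any distribution of $\bU$, and any BMS wiretap channel $W$,
\begin{equation}
\label{eq:leak}
I(\bU;\bZ)\leq nC(W)-r+(\log e)\sum_{i\in\cR}Z(W_i).
\end{equation}
\end{proposition}

\begin{IEEEproof}
We have
\begin{align*}
I(\bU;\bZ)+r
&\overset{(a)}{=} I(\bV;\bZ)+H(\bV|\bU,\bZ)\\
&\overset{(b)}{\leq} nC(W)+\sum_{i\in\cR}H(V_i|\bZ,\bV^{i-1})\\
&\overset{(c)}{\leq} nC(W)+\sum_{i\in\cR}\E\log(1+L_i)\\
&\overset{(d)}{\leq} nC(W)+(\log e)\sum_{i\in\cR}Z(W_i).
\end{align*}
Step $(a)$ is the chain rule, since $\bU$ is a function of $\bV$ and $H(\bV|\bU)=r$. In $(b)$, the first term is bounded by the capacity of $n$ uses of $W$. The second is expanded by the chain rule, where the bits outside $\cR$ contribute nothing because $\bU$ determines them, and the conditioning on $\bU$ is then dropped.

Step $(c)$ is Gibbs' inequality $H(B|S)\leq\E[-\log q(B|S)]$, which holds for every conditional distribution $q$. We use
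\[
q(b|s)=\frac{W_i(s|b)}{W_i(s|0)+W_i(s|1)},
\]
for which $q(V_i|\bZ,\bV^{i-1})=1/(1+L_i)$. Step $(d)$ is Lemma~\ref{lem:id} together with $\ln(1+t^2)\leq t$ for $t\geq0$. The latter holds because both sides vanish at $0$ and $2t/(1+t^2)\leq1$.
\end{IEEEproof}

Step $(a)$ is Wyner's decomposition. Step $(c)$ is what replaces the auxiliary channel of \cite{MV}: $q$ is in general not Eve's true posterior, and Gibbs' inequality does not require it to be.

\section{Finite-Length Scaling of Polar Secrecy Codes}
\label{sec:scaling}

Fix $P_e\in(0,1)$ and put $\epsilon=P_e/n$. The gap to capacity of the ordinary polar code for $W$ is
\[
\Delta_n(W)=C(W)-|\cG_n(W,\epsilon)|/n.
\]
As in \cite{MA}, the theorem is expressed through upper bounds $\muo,\muo^*$ on the scaling exponents of the two channels and their constants $\alo,\alo^*$. These are any positive numbers such that
\begin{equation}
\label{eq:hyp}
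\Delta_n(W)\leq\alo\, n^{-1/\muo},\qquad
\Delta_n(W^*)\leq\alo^* n^{-1/\muo^*}
\end{equation}
for all large $n$. The exponents in \cite{MA} exceed $2$; we only need them to exceed $1$. Such numbers exist for all BMS channels \cite{Hassani,GX}, as is also shown in Section~\ref{sec:num}.

\subsection{Bounds on the Rate and the Leakage}

The code studied in \cite{MA} is given by
\begin{equation}
\label{eq:sets}
\cR=\cG_n(W,\epsilon),\qquad \cA=\cG_n(W^*,\epsilon)\setminus\cR .
\end{equation}
The following is \cite[Theorem 5]{MA}. The remainders, written there as $o(n^{-1/\muo^*})$ and $o(n^{-1/\muo})$, appear here in the more precise form $O(1/n)$.

\begin{theorem}
\label{thm:main}
Let $W$ and $W^*$ be BMS channels, with $W$ degraded with respect to $W^*$, and let \eqref{eq:hyp} hold with $\muo,\muo^*>1$. Put $c=P_e\log e$. For all large $n$ and every distribution of $\bU$, the code \eqref{eq:sets} satisfies the following.
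\begin{enumerate}
\item[(i)] Gap to the secrecy capacity:
\[
C_s-R_s\leq\alo^* n^{-1/\muo^*}+c/n .
\]
\item[(ii)] Security: $I(\bU;\bZ)\leq\alo\,n^{1-1/\muo}+c$ and, whenever $k>0$,
\[
\frac{I(\bU;\bZ)}{k}\leq\alo R_s^{-1}n^{-1/\muo}+O(1/n).
\]
\item[(iii)] Reliability: Bob's SC decoder errs with probability at most $P_e$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Since $\sum_{i\in\cR}Z(W_i)\leq n\epsilon=P_e$, Proposition~\ref{prop:leak} gives
\begin{equation}
\label{eq:both}
0\leq I(\bU;\bZ)\leq n\Delta_n(W)+c.
\end{equation}
Hence $\Delta_n(W)\geq-c/n$. As $k\geq|\cG_n(W^*,\epsilon)|-r$,
\[
C_s-R_s\leq\Delta_n(W^*)-\Delta_n(W)\leq\Delta_n(W^*)+c/n,
\]
and \eqref{eq:hyp} yields (i).

The first bound in (ii) follows from \eqref{eq:both} and \eqref{eq:hyp}. Dividing it by $k=nR_s$ leaves the remainder $c/k$, which is $O(1/n)$ by (i) when $C_s>0$. When $C_s=0$ the code has no message bits.\footnote{Send a uniform bit $X$ through $W^*$ and then $D$, obtaining $Y$ and then $Y'$. If $C_s=I(X;Y|Y')=0$, then $X$ and $Y$ are independent given $Y'$, so $W^*$ is also degraded with respect to $W$. Applying \eqref{eq:degraded} in both directions gives $\cA=\varnothing$.}

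For (iii), let $D$ be the degrading channel. By \eqref{eq:bit},
\[
W_i(\bz,\bv^{i-1}|b)=\sum_{\by}D^n(\bz|\by)\,W_i^*(\by,\bv^{i-1}|b).
\]
By the Cauchy--Schwarz inequality, the geometric mean of the left side over $b\in\{0,1\}$ is at least
\[
\sum_{\by}D^n(\bz|\by)\sqrt{W_i^*(\by,\bv^{i-1}|0)\,W_i^*(\by,\bv^{i-1}|1)}.
\]
Summing over $\bz$ and $\bv^{i-1}$ gives the known comparison \cite[Lemma 4.7]{Korada}
\begin{equation}
\label{eq:degraded}
Z(W_i)\geq Z(W_i^*).
\end{equation}
Thus $Z(W_i^*)<\epsilon$ for every $i\in\cA\cup\cR$. If Bob's first wrong decision is at index $i$, then $i\in\cA\cup\cR$ and $L_i^*\geq1$. By \eqref{eq:scalar} and Lemma~\ref{lem:id} for $W^*$, his probability of error is at most
\[
\sum_{i\in\cA\cup\cR}\Pr(L_i^*\geq1)\leq\sum_{i\in\cA\cup\cR}Z(W_i^*)\leq P_e,
\]
which proves (iii).
\end{IEEEproof}

\noindent\textbf{Remark 1.} The route of \cite{MA} gives \eqref{eq:both} with $P_e$ in place of $c$. The difference is less than half a bit per block, and it has no effect on the statement of \cite[Theorem 5]{MA}.

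\noindent\textbf{Remark 2.} The proof never uses the recursive structure of $\Gm$. It applies unchanged to any family of invertible binary matrices whose bit-channels satisfy \eqref{eq:hyp}, for example Kronecker powers of a larger kernel.

\subsection{Rates above the Secrecy Capacity}

Mahdavifar and Abbasi also observed that turning a few random bits into message bits lifts the rate above $C_s$ while keeping weak secrecy \cite[Theorem 6]{MA}. Proposition~\ref{prop:leak} covers this as well. We state the result with the parameters that the proof in \cite{MA} uses.\footnote{The text of \cite{MA} moves $n^{1-\delta}$ indices and asks only that $\delta>\muo^*$. Its proof works with $n^{1-1/\delta}$ indices and also uses $\delta>\muo$.}

\begin{corollary}
\label{cor:above}
In the setting of Theorem~\ref{thm:main}, let $0<C(W)<C(W^*)$ and $\delta>\max(\muo,\muo^*)$. Move any $\ell=\lceil n^{1-1/\delta}\rceil$ indices from $\cR$ to $\cA$. Then Bob's probability of error is at most $P_e$, and
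\begin{align*}
R_s-C_s&=n^{-1/\delta}+o(n^{-1/\delta}),\\
I(\bU;\bZ)/k&\leq R_s^{-1}n^{-1/\delta}+o(n^{-1/\delta}).
\end{align*}
\end{corollary}

\begin{IEEEproof}
The move is possible for large $n$ because $C(W)>0$. It preserves $\cA\cup\cR$, so the proof of (iii) still applies. The bound $\Delta_n\geq-c/n$ holds for $W^*$ too, by Proposition~\ref{prop:leak} for $W^*$ with random bits on $\cG_n(W^*,\epsilon)$. With \eqref{eq:hyp}, both gaps are therefore $o(n^{-1/\delta})$ in absolute value. The good sets are nested by \eqref{eq:degraded}, so
\[
R_s-C_s=\ell/n+\Delta_n(W)-\Delta_n(W^*).
\]
Finally, \eqref{eq:leak} gives $I(\bU;\bZ)\leq \ell+n\Delta_n(W)+c$. Divide by $k=nR_s$ and use $R_s\to C_s>0$.
\end{IEEEproof}

\section{Numerical Values of the Exponents}
\label{sec:num}

Any bound of the form \eqref{eq:hyp} can be inserted into Theorem~\ref{thm:main}. Mondelli, Hassani and Urbanke \cite[Theorem 2 and Eq.~(34)]{MHU} show that, for every BMS channel $W$ and every $p\in(0,1)$, the fraction of indices with $Z(W_i)\leq p/n$ is at least $C(W)-O(n^{-1/4.714})$. Taking $p=P_e/2$, we may set $\muo=\muo^*=4.714$.

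That value is certified by computer. For readers who want an instance of \eqref{eq:hyp} that can be checked by hand, we derive a weaker one. The method of test functions comes from \cite{Hassani,GX}, and the idea of pairing a fixed test function with a small power of $Z$ comes from \cite[Lemmas 5 and 6]{MHU}.

We use the standard one-step relations of polarization \cite{Arikan}, \cite[Section II]{MHU}. Doubling the length replaces each bit-channel $T$, with $z=Z(T)$, by two channels $T^-$ and $T^+$, and
\begin{gather*}
C(T^-)+C(T^+)=2C(T),\qquad C(T)\leq\sqrt{1-z^2},\\
Z(T^+)=z^2,\qquad z\sqrt{2-z^2}\leq Z(T^-)\leq z(2-z).
\end{gather*}

\begin{proposition}
For every BMS channel $W$ and every fixed $P_e\in(0,1)$, we have $\Delta_n(W)\leq O(n^{-1/10})$.
\end{proposition}

\begin{IEEEproof}
For $0<a\leq\frac12$, let $f_a(z)=z^a\sqrt{1-z^2}$, and let $F_a(m)$ be the average of $f_a(Z(W_i))$ over $i\in[2^m]$. The capacities $C(W_i)$ average to $C(W)$. Each is at most $1$, and at most $\epsilon^{-a}f_a(Z(W_i))$ if $i$ is not good. Hence
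\begin{equation}
\label{eq:pot}
\Delta_n(W)\leq\epsilon^{-a}F_a(m).
\end{equation}
Since $1-Z(T^-)^2\leq(1-z^2)^2$, the mean of $f_a(Z(T^-))$ and $f_a(Z(T^+))$ is at most $\rho_a(z)f_a(z)$, where
\[
2\rho_a(z)=(2-z)^a\sqrt{1-z^2}+z^a\sqrt{1+z^2}.
\]
For $a=\frac12$, the Cauchy--Schwarz inequality gives
\begin{align*}
4\rho_{1/2}(z)^2&\leq\bigl((2-z)+(1+z^2)\bigr)\bigl((1-z^2)+z\bigr)\\
&=4-(1-z+z^2)^2\leq 55/16 .
\end{align*}
So $F_{1/2}(m)\leq\lambda^m$ with $\lambda=\sqrt{55}/8<2^{-0.109}$.

Now take $a=0.005$. The function $\rho_a$ is continuous on $[0,1]$ and $\rho_a(0)=2^{a-1}<\lambda$, so $\rho_a(z)\leq\lambda+Kz^{1/2-a}$ for some constant $K$. Therefore $F_a(m+1)\leq\lambda F_a(m)+K\lambda^m$, and by induction $F_a(m)\leq\lambda^m+Km\lambda^{m-1}$. By \eqref{eq:pot}, $\Delta_n(W)\leq O(n^{-0.104}\log n)$, which proves the claim.
\end{IEEEproof}

\end{document}
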